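# How Much State Distribution Correction Is Needed? Exact Exponents with a Realizable Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** State distribution correction reweights logged states to match the discounted visitation distribution of a target policy. We ask what is lost if the correction is available only for a discount $\beta$ below the discount $\gamma$ of the return, or is not available at all. We assume full trajectories from a known behavior policy, a finite realizable critic class, and moment bounds on the state and action ratios. For fixed $\gamma$ (any $\gamma\ge0.85$ is allowed), we determine the exponent $\alpha$ in the minimax sample complexity $\varepsilon^{-\alpha+o(1)}$ of policy evaluation and of optimization over a finite policy set. With bounded state ratios, $\alpha=2$ exactly when $\beta\ge\gamma^2$. With only second moments, every $\beta<\gamma$ gives $\alpha>2$. With second moments and no correction, $\alpha=1+L/2$, where $\varepsilon^{-L}$ is the cost of importance sampling. In between, $\alpha$ is given by a second-order recurrence and has infinitely many kinks. The lower bound holds with an exact correction and two candidate critics, and it also applies to estimating the policy gradient.

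## 1 INTRODUCTION

Hospitals, schools and online services keep records of sequential decisions, and would like to learn better policies from them without running new experiments. The difficulty is that a new policy leads to different states from those in the records. Importance sampling repairs this mismatch, but its variance grows exponentially with the horizon.

Liu, Swaminathan, Agarwal and Brunskill (2019) instead weight the policy gradient by a ratio of state distributions. They show by example that the uncorrected Off-PAC gradient (Degris et al., 2012) can fail. Their convergence analysis assumes action probabilities bounded below, a second moment bound on the state ratio, and accurate estimates of the ratio and the critic. They also experiment with ratios whose discount differs from that of the return, and they suggest using the ratio to help learn the critic.

Their example rules out one uncorrected update. It leaves open how much of the correction an arbitrary algorithm needs. We study this by shortening the correction: the learner wants returns at discount $\gamma$, but has ratios only at discount $\beta=\gamma^p$. The correction then spans about a $1/p$ fraction of the horizon, and a realizable critic class must supply the rest.

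We prove upper and lower bounds with the same exponent $\alpha$ for every $p\ge1$. Let $\varepsilon^{-L}$ be the cost of importance sampling at accuracy $\varepsilon$, and assume $L\ge4$.

- **Moderate shortening.** The exponent is $\max\{2,p\}$ for bounded state ratios and $2p$ under a second moment bound. In the first case half of the horizon can be dropped at no cost in the exponent. In the second, none can.
- **No correction.** Under the coverage assumptions of Liu et al. (2019), the exponent is exactly $1+L/2$. Coverage and a realizable critic reduce the cost of importance sampling to roughly its square root, and no further.
- **The transition.** Between these regimes, the optimal exponent is attained by alternating importance sampling with the correction. The number of useful alternations changes at infinitely many values of $p$.

The results are asymptotic in $\varepsilon$, with the other problem parameters fixed. The upper bound concerns evaluation and finite policy sets, and its algorithm enumerates the function classes.

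**Related Work.** Marginal state ratios were developed by Hallak and Mannor (2017) and Liu et al. (2018). Kallus and Uehara (2020) and Xu et al. (2021) use them in doubly robust policy gradients, and van der Laan and Kallus (2026) estimate them without Bellman completeness.

Hallak et al. (2016) and Gelada and Bellemare (2019) give the correction its own discount, and van der Laan and Kallus (2025) use such occupancy weights in fitted Q-evaluation. These are the closest positive results. The weighted least-squares argument of Hallak et al. gives the Bellman operator a modulus of $\gamma/\sqrt\beta$, so it needs $\beta>\gamma^2$. For bounded ratios, we show that $\gamma^2$ is a threshold for every algorithm, and we find the optimal exponent below it.

The closest negative results are those of Foster et al. (2022) and Jia et al. (2024), who show that coverage and value realizability do not ensure efficient learning. Jia et al. allow trajectory data and obtain hardness exponential in the horizon. Neither work supplies a correction to the learner or identifies the exponent in $\varepsilon$.

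We borrow their device of hiding latent states behind random labels. Geometric error amplification along a chain appears in Wang et al. (2021). Our algorithm combines the pairwise partitions of Xie and Jiang (2021), the weighted Bellman residuals of Uehara et al. (2020), and per-decision importance sampling (Precup et al., 2000). To our knowledge, the alternating argument, the matching construction and the resulting exponent are new.

## 2 PRELIMINARIES

We consider MDPs with finite, arbitrarily large state and action sets, initial distribution $p_0$ and discount $\gamma\in(0,1)$. The available actions may depend on the state. Each state-action pair determines a joint law for the reward $r\in[0,1]$ and the next state. Values are normalized:

$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s\Big],\qquad R^\pi=\mathbb E_{p_0}V^\pi,$$

and likewise for $Q^\pi$. The learner observes $n$ independent infinite trajectories, started from $p_0$, of a known Markov policy $\mu$.

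For $0<\beta\le\gamma$, define

$$d^\pi_\beta(s)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P_\pi(s_t=s),\qquad d^\pi=d^\pi_\gamma,\qquad w^\pi_\beta=d^\pi_\beta/d^\mu .$$

The full correction is $w^\pi_\gamma$. Let $\Pi$ be a finite set of Markov target policies, and fix $A\ge2$, $q\in[2,\infty]$ and $\sigma\ge3$.

**Assumption 1 (coverage).** For every $\pi\in\Pi$, the ratios below exist and satisfy

1. $\sum_a\pi(a|s)^2/\mu(a|s)\le A$ at every state $s$;
2. $\|w^\pi_\gamma\|_{L^q(d^\mu)}\le\sigma$.

Liu et al. (2019) assume $\mu(a|s)\ge\nu_{\min}$, which implies the first condition with $A=1/\nu_{\min}$. They assume the second with $q=2$.

**Assumption 2 (critic).** The learner has a finite class $\mathcal F$ of $[0,1]$-valued functions containing $Q^\pi$ for every $\pi\in\Pi$.

A learner has a **$\beta$-correction** if it is also given a finite class $\mathcal W$ containing $w^\pi_\beta$ for every $\pi\in\Pi$. For a learner with **no correction** we set $\mathcal W=\{1\}$.

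Define $p$, $L$ and $\kappa$ by

$$\beta=\gamma^p,\qquad A=\gamma^{-L},\qquad \kappa=\frac q{q-1}\in[1,2].$$

Thus $\kappa=1$ for bounded ratios and $\kappa=2$ for second moments. **Throughout we assume $L\ge4$**, which holds whenever $\gamma\ge0.85$.

Importance sampling truncated after $T$ steps has bias at most $\gamma^T$ and variance $O((\gamma^2A)^T/n)$. Taking $\gamma^T\approx\varepsilon$ gives the baseline cost $O(\varepsilon^{-L})$.

## 3 THE MINIMAX EXPONENT

Set $\tau_{-1}=\tau_0=0$, and for $j\ge0$ let

$$(L-2)(\tau_{j+1}-\tau_j)=1+(2-\kappa)\tau_j-\kappa(p-1)\tau_{j-1}.\tag{1}$$

Let $\tau^*\in(0,\infty]$ be the supremum of the initial strictly increasing run $\tau_0<\tau_1<\cdots$. Define

$$\alpha=2+\frac1{\tau^*},\qquad \alpha_0=2+\frac1{\tau_2}=2+\frac{(L-2)^2}{2L-2-\kappa}.$$

Section 5 shows that $\alpha$ is the minimax exponent with a $\beta$-correction, and $\alpha_0$ is the exponent with none. For $q=2$ we have $\alpha_0=1+L/2$.

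**Theorem 1.** Let $\lambda=\kappa(p-1)(L-2)/(L-\kappa)^2$.

1. If $\lambda\le1/4$, then $\alpha=\max\{2,\kappa p\}$.
2. If $\lambda>1/4$, write $\lambda=1/(4\cos^2\vartheta)$ with $\vartheta\in(0,\pi/2)$. The run ends at $J=\lceil\pi/\vartheta\rceil-1\ge2$, and $\alpha=2+1/\tau_J$ lies strictly between $2$ and $\kappa p$.
3. If $\lambda\ge1$, then $J=2$ and $\alpha=\alpha_0$.

As a function of $p$, the exponent has a kink at $\lambda=1/(4\cos^2(\pi/m))$ for every integer $m\ge3$.

The proof is in Appendix A. In particular, $\alpha=2$ if and only if $\kappa p\le2$. For $q=2$, the condition $\lambda\ge1$ reads $\beta^2A\le1$. The correction therefore stops helping at the discount below which importance sampling can reproduce it with bounded variance.

## 4 ALGORITHM: WEIGHTED ELIMINATION

The algorithm discards critics that show a multi-step Bellman residual. Fix $\pi\in\Pi$. Let $\mathcal V_\pi$ consist of the functions $s\mapsto\sum_a\pi(a|s)F(s,a)$ for $F\in\mathcal F$, and put $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. The $k$-step residual of $f\in\mathcal V_\pi$ from time $t$ is

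$$D_k(f)=\sum_{i=0}^{k-1}\gamma^i\rho_t\cdots\rho_{t+i}\big[(1-\gamma)r_{t+i}+\gamma f(s_{t+i+1})-f(s_{t+i})\big].$$

Its conditional second moment is at most

$$v_k=\frac{A}{(\gamma\sqrt A-1)^2}\,\gamma^{-(L-2)k}.$$

Write $\varepsilon=\gamma^T$ and let $b\ge2$ be a sufficiently large constant. A *level set* of a pair $f,f'\in\mathcal V_\pi$ is a set $\{\ell<\pm(f-f')\le2\ell\}$, for one choice of sign and a power of two $\ell\in[\varepsilon^b,1/2]$. A *band* of $w\in\mathcal W$ is a set $\{\omega<w\le2\omega\}$, for a power of two $\omega\in[\varepsilon^b,\varepsilon^{-b}]$. A *cell* is the intersection of a level set and a band.

Each test estimates $\mathbb E[\psi(s_t)D_k(f)]$ for some $1\le k\le bT$. There are two kinds.

- An *initial test* takes $t=0$, and $\psi$ is the indicator of a level set.
- An *interior test* draws $t$ independently for each trajectory, with probability $(1-\gamma)\gamma^t$, so that $s_t\sim d^\mu$. It takes $\psi=w/(2\omega)$ on a cell and $\psi=0$ elsewhere.

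Let $N$ be the number of tests over all choices of $\pi,f,f'$ and $w$. Set $\Lambda=C\log(100N)$ for a large absolute constant $C$.

> **Algorithm 1: Weighted Elimination**
>
> 1. For each test, compute a median-of-means estimate $\hat Z$ of $\mathbb E[\psi(s_t)D_k(f)]$, and the empirical frequency $\hat m$ of $\{\psi(s_t)>0\}$.
> 2. Discard $f$ from $\mathcal V_\pi$ if one of its tests has $|\hat Z|>\sqrt{(2\hat m+\Lambda/n)\,v_k\Lambda/n}$.
> 3. For each $\pi$, pick any surviving $f$, and let $\hat R^\pi$ be the empirical mean of $f(s_0)$. If none survives, set $\hat R^\pi=0$.
> 4. Return the estimates and a policy that maximizes $\hat R^\pi$.

The true critic has zero mean residual under every weight. Incorrect members of $\mathcal W$ are therefore harmless, and the algorithm never has to identify the correct ratio.

## 5 CONVERGENCE RESULTS

We first give an example that limits every algorithm, and then show that Algorithm 1 attains its exponent.

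**A hard example for short corrections.** The example is a ladder of levels. Two candidate critics disagree very little at the bottom, and their difference grows geometrically with the level. Each level contains hidden *tracks*, on which the critics and the short ratio are identical.

The tracks form a relay. When one track ends, it pays a reward that would reveal the correct critic, but the next track pays an offsetting reward at the same level. The cancellation fails only for trajectories that entered no later than the start of their overlap, and $\mu$ rarely climbs that far. The target policy enters a track beginning at level $t$ with probability proportional to $\beta^t$. Old and new tracks thus look alike at discount $\beta$, while the new one needs much less coverage at discount $\gamma$.

**Theorem 2.** Fix $\gamma,\beta,A,q$ with $L\ge4$, and let $0<\alpha'<\alpha$. For all sufficiently small $\varepsilon$, there are policies $\pi_\theta$, $\theta\in[0,1]$, and a family of MDPs with the following properties.

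1. Assumptions 1 and 2 hold for all $\pi_\theta$, with $\sigma=3$ and $|\mathcal F|=2$. The learner is told every $w^{\pi_\theta}_\beta$ exactly.
2. If $n\le\varepsilon^{-\alpha'}$, then for each of the following tasks, every algorithm fails with probability at least $1/3$ on some member of the family:
   - estimating $R^{\pi_1}$ within $\varepsilon$;
   - estimating $\partial R^{\pi_\theta}/\partial\theta$ within $\varepsilon$;
   - choosing an $\varepsilon$-optimal policy from $\{\pi_0,\pi_1\}$.

If $q=\infty$ or $\lambda\ge1$, the family can be taken to have two actions and $\mu(a|s)\ge1/A$ everywhere.

The proof is in Appendix C. Taking $\beta$ small enough that $\lambda\ge1$ and withholding the ratio gives the lower bound $\alpha_0$ for no correction. It holds with two actions and $\nu_{\min}=1/A$, for every $q$.

**Convergence of weighted elimination.**

**Theorem 3.** Suppose Assumptions 1 and 2 hold with $L\ge4$. Let $\alpha'>\alpha$ if the learner has a $\beta$-correction, and $\alpha'>\alpha_0$ if it has none. There are constants $b$ and $\varepsilon_0$, depending only on $\gamma,\beta,A,q,\sigma,\alpha'$, such that the following holds. If $\varepsilon\le\varepsilon_0$ and

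$$n\ge\varepsilon^{-\alpha'}\log\big(2|\Pi||\mathcal F||\mathcal W|\big),$$

then with probability at least $0.9$, Algorithm 1 has $|\hat R^\pi-R^\pi|\le\varepsilon/2$ for all $\pi\in\Pi$. In particular, it returns a policy that is $\varepsilon$-optimal in $\Pi$.

The proof, in Appendix B, follows the error of a surviving critic forward in time. Without Bellman residuals, that error must grow by $1/\gamma$ per step, and it cannot exceed one. Importance sampling follows it for some number of steps. Coverage then shows that the cell it has reached is frequent enough in the data to start a new test.

Without a correction, the new test may begin at states that $\pi$ never visits, so coverage cannot be used again. This allows two segments and explains the square root. With a correction, the new test begins at states that $\pi$ does visit, and the argument can repeat. Each segment of length $k$ weakens the signal by $(\beta/\gamma)^k$, but this loss affects coverage only one segment later. The delay makes recurrence (1) second order.

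## 6 NUMERICAL ILLUSTRATION

The HIV experiment of Liu et al. (2019) has $\gamma=0.98$ and action probabilities of at least $0.075$. With $A=1/0.075$, Theorem 1 gives the following exponents. They describe the worst case under Assumption 1, not the difficulty of that simulator.

| Correction | Bounded ratio | Second moment |
|---|---|---|
| $\beta=0.98$ (full) | 2 | 2 |
| $\beta=0.97$ | 2 | 3.0 |
| $\beta=0.90$ | 5.2 | 10.4 |
| None | 64.9 | 65.1 |

For comparison, truncated importance sampling has exponent $L\approx128.2$.

## 7 DISCUSSION

We have determined the best possible exponent when state distribution correction is shortened or removed. Under second moment coverage, the full correction is needed for exponent two, even with a realizable critic and complete trajectories. Under bounded coverage, a correction for half the horizon is necessary and sufficient.

Three questions remain open.

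- When $q<\infty$ and $\lambda<1$, our example has one state with very small action probabilities. It satisfies Assumption 1 but not a uniform bound $\mu\ge1/A$. Under that stronger bound, we only place the exponent between its value for $q=\infty$ and its value for $q$.
- The lower bound covers gradient estimation, but we have not proved a matching upper bound for gradients.
- We do not know whether a method based on regression, without enumeration, attains these exponents.

## A Proof of Theorem 1

Let $\Delta_j=\tau_j-\tau_{j-1}$. Then $\Delta_0=0$ and $\Delta_1=1/(L-2)$. Subtracting consecutive instances of (1) gives

$$(L-2)\Delta_{j+1}=(L-\kappa)\Delta_j-\kappa(p-1)\Delta_{j-1}.$$

The characteristic polynomial is $h(z)=(L-2)z^2-(L-\kappa)z+\kappa(p-1)$. It has $h(1)=\kappa p-2$, and its roots are real exactly when $\lambda\le1/4$.

**Real roots.** The roots satisfy $z_1\ge z_2\ge0$ and $z_1>0$. Hence $\Delta_j=\Delta_1\sum_{i<j}z_1^iz_2^{j-1-i}>0$ for all $j\ge1$. Since $L\ge4$, the mean of the roots is less than one, so $z_1<1$ if and only if $h(1)>0$. In that case

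$$\tau^*=\frac{\Delta_1}{(1-z_1)(1-z_2)}=\frac1{\kappa p-2}.$$

Otherwise $\tau^*=\infty$. This proves the first claim.

**Complex roots.** The roots are $re^{\pm\mathrm i\vartheta}$ with $r>0$ and $\cos^2\vartheta=1/(4\lambda)$. Thus $\Delta_j=\Delta_1r^{j-1}\sin(j\vartheta)/\sin\vartheta$. The first $j\ge1$ with $\Delta_j\le0$ is $\lceil\pi/\vartheta\rceil=J+1$. By (1),

$$1\le\kappa(p-1)\tau_{J-1}-(2-\kappa)\tau_J<(\kappa p-2)\tau_J,$$

so $2<\alpha<\kappa p$. Also $J=2$ exactly when $\vartheta\ge\pi/3$, that is, when $\lambda\ge1$.

Near $\vartheta=\pi/m$ we have $\tau^*=\tau_{m-1}+\max\{\Delta_m,0\}$. Both $\tau_{m-1}$ and $\Delta_m$ are polynomials in $p$. The zero of $\Delta_m$ is simple because $d\vartheta/dp>0$, which gives the kink. ∎

## B Proof of Theorem 3

In this appendix and the next, $T$ is sufficiently large, and $x\lesssim y$ means $x\le CT^Cy$ for a constant $C$ depending only on the fixed parameters. For a measure $\chi$, we write $\chi(g)=\sum_s\chi(s)g(s)$, and $\chi|_U$ for its restriction to $U$.

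### B.1 What a Surviving Critic Satisfies

Fix $\pi$, let $P$ be its state transition matrix, and put $e=f-V^\pi$. The Bellman equation for $V^\pi$ gives

$$\mathbb E[D_k(f)\mid s_t]=\sum_{i<k}\gamma^iP^i(\gamma Pe-e)(s_t)=(\gamma^kP^ke-e)(s_t).\tag{2}$$

Each bracket in $D_k$ lies in $[-1,1]$, and $\mathbb E[(\rho_t\cdots\rho_{t+i})^2\mid s_t]\le A^{i+1}$. Minkowski's inequality then gives $\mathbb E[D_k(f)^2\mid s_t]\le v_k$.

We use the median-of-means bound (Lugosi and Mendelson, 2019). For an absolute constant $C$, given $n\ge C\log(1/\delta)$ independent samples of variance at most $v$, the estimate with $\lceil8\log(1/\delta)\rceil$ blocks has error at most $C\sqrt{v\log(1/\delta)/n}$ with probability at least $1-\delta$. We take $\delta=1/(100N)$.

For a test, let $Z$ be its mean and $m=\mathbb P(\psi(s_t)>0)$. Its variance is at most $mv_k$. Combining the bound above with the Chernoff and Hoeffding bounds, the following hold with probability at least $0.9$. Every test satisfies

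$$|\hat Z-Z|\le\sqrt{mv_k\Lambda/n},\qquad m\le2\hat m+\Lambda/n,\qquad\hat m\le2m+\Lambda/n,$$

and every empirical mean of $f(s_0)$ is within $\varepsilon/4$ of $p_0(f)$. We work on this event. By (2), $V^\pi$ survives.

**Lemma 1.** Let $f$ survive, and consider a test for the pair $(f,V^\pi)$ with level $\ell$ and length $k$. Let $\chi$ be a positive multiple of $\psi p_0$ for an initial test, or of $\psi d^\mu$ for an interior test. If $nm\ell^2\ge448\,v_k\Lambda$, then

$$\gamma^k(\chi P^k)(|e|)\ge\tfrac12\,\chi(|e|).$$

*Proof.* Since $v_k\ge1$, the hypothesis gives $m\ge\Lambda/n$. Survival implies

$$|Z|\le2\sqrt{(4m+3\Lambda/n)v_k\Lambda/n}\le m\ell/4 .$$

On the support of $\psi$ we have $\psi\ge1/2$ and $|e|>\ell$, so $|Z|\le\frac12\mathbb E[\psi|e|]$. The sign of $e$ is constant on that support. Multiplying (2) by $\psi$ and by this sign, and taking expectations, gives $\gamma^k\mathbb E[\psi P^k|e|]\ge\mathbb E[\psi|e|]-|Z|$. ∎

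### B.2 Following the Error

First suppose there is a $\beta$-correction. Write $\nu=d^\pi_\beta$ and $w=w^\pi_\beta$. The definitions give

$$p_0\le\frac\nu{1-\beta}\le\frac{d^\pi}{1-\gamma},\qquad\nu P\le\frac\nu\beta,\qquad d^\pi P\le\frac{d^\pi}\gamma .$$

Hence, if $\chi$ is a restriction of $p_0$ or of $\nu$,

$$\chi P^k\le\frac{\beta^{-k}\nu}{1-\beta},\qquad\chi P^k\le\frac{\gamma^{-k}d^\pi}{1-\gamma}.\tag{3}$$

Also, $\mathbb E_{d^\mu}w^2$ is bounded by a constant. The states outside all bands of $w$ therefore have $\nu$-mass at most

$$2\varepsilon^b+\varepsilon^b\,\mathbb E_{d^\mu}w^2\lesssim\varepsilon^b.\tag{4}$$

Choose $u\in(\alpha-2,\alpha'-2)$. Let $J$ be the first index with $u\tau_J>1$. It lies in the increasing run because $u>1/\tau^*$. Set $t_j=\lfloor u\tau_jT\rfloor$, and take $b\ge2pu\tau_J$.

Suppose a survivor has $|p_0(e)|>\varepsilon/4$. We construct a level set $U_0$ and cells $U_1,\dots,U_{J-1}$, with levels $\ell_j$. Put $\chi_0=p_0|_{U_0}$ and $m_0=p_0(U_0)$. For $j\ge1$, put $\chi_j=\nu|_{U_j}$ and $m_j=d^\mu(U_j)$. Writing $X_j=\chi_j(|e|)$, we will ensure

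$$\ell_j\gtrsim\gamma^{T-t_j},\qquad X_j\gtrsim\gamma^{T+(p-1)t_j},\qquad m_j\ell_j^2\gtrsim\gamma^{2T+\kappa(p-1)t_{j-1}-(2-\kappa)t_j}.\tag{5}$$

**Start.** States with $|e|\le\varepsilon/8$ contribute at most $\varepsilon/8$ to $p_0(|e|)$. There are $O(T)$ level sets, so one of them has $\ell_0\gtrsim\varepsilon$ and $X_0\gtrsim\varepsilon$. Then $m_0\ell_0^2\ge X_0\ell_0/2\gtrsim\varepsilon^2$.

**Applying a test.** Suppose (5) holds at $j\le J-1$, and let $k=t_{j+1}-t_j$. By (1),

$$(L-2)k=uT+(2-\kappa)t_j-\kappa(p-1)t_{j-1}+O(1).$$

Thus $m_j\ell_j^2/v_k\gtrsim\varepsilon^{2+u}$. We have $2+u<\alpha'$ and $\Lambda\lesssim\log(2|\Pi||\mathcal F||\mathcal W|)$, so Lemma 1 applies. With $\chi'=\chi_jP^k$, it gives

$$\chi'(|e|)\ge\tfrac12\gamma^{-k}X_j,\qquad\text{while}\qquad\chi'(1)=\chi_j(1)\le X_j/\ell_j.\tag{6}$$

**Finding the next cell.** Suppose $j\le J-2$. By (6), states with $|e|\le\gamma^{-k}\ell_j/8$ contribute at most $\gamma^{-k}X_j/8$ to $\chi'(|e|)$. By (3) and (4), states outside the bands contribute $\lesssim\varepsilon^b\beta^{-k}\lesssim\varepsilon^{pu\tau_J}$. This is at most $X_j/8$, because $X_j\gtrsim\varepsilon^p$ and $u\tau_J>1$.

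The remaining states lie in $O(T^2)$ cells. One of them, $U_{j+1}$, therefore has

$$\ell_{j+1}\ge\gamma^{-k}\ell_j/16,\qquad\chi'|_{U_{j+1}}(|e|)\gtrsim\gamma^{-k}X_j .$$

This gives the first bound in (5). The two inequalities in (3) give

$$X_{j+1}\gtrsim(\beta/\gamma)^kX_j,\qquad d^\pi(U_{j+1})\,\ell_{j+1}\gtrsim X_j .$$

The former gives the second bound in (5). Hölder's inequality gives $d^\pi(U_{j+1})\le\sigma m_{j+1}^{1/\kappa}$, so the latter implies

$$m_{j+1}\ell_{j+1}^2\gtrsim X_j^\kappa\,\ell_{j+1}^{2-\kappa}\gtrsim\gamma^{2T+\kappa(p-1)t_j-(2-\kappa)t_{j+1}}.$$

This is the third bound. Since $J$ is a constant, the accumulated losses are powers of $T$.

**Contradiction.** At $j=J-1$, (6) and $|e|\le1$ give $\ell_{J-1}\le2\gamma^k$. With (5), this yields $\gamma^{T-t_J}\lesssim1$. That is impossible for large $T$, because $u\tau_J>1$. Hence every survivor has $|p_0(e)|\le\varepsilon/4$, and so $|\hat R^\pi-R^\pi|\le\varepsilon/2$.

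**No correction.** Choose $u\in(\alpha_0-2,\alpha'-2)$, so that $J\le2$, and take $b\ge2u\tau_J$. The start and the first test are unchanged. If $J=2$, find $U_1$ as above with $w\equiv1$, for which every state lies in a band, and set $\chi_1=d^\mu|_{U_1}$. The first and third bounds of (5) at $j=1$ use only the second inequality in (3), and do not involve $p$. The final test and the contradiction use only those two bounds. ∎

## C Details of the Hard Example and Proof of Theorem 2

There is a start state $\mathsf s$, two intermediate states $\mathsf s_1,\mathsf s_2$, an absorbing state $\bot$, and a ladder. At $\mathsf s$, the action *go* leads to $\mathsf s_1$ and *stop* leads to $\mathsf s_2$. The policy $\pi_\theta$ plays *go* there with probability $\theta$, and the target policies agree at all other states. Rewards equal $1/2$ unless specified. Unless specified, a state has these two actions, the target policies play *go*, and $\mu$ is uniform. An unknown sign $\varsigma\in\{\pm1\}$ affects only the rewards.

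Suppose first that $\alpha=2$. Omit the ladder, send $\mathsf s_1$ and $\mathsf s_2$ to $\bot$, and give $\mathsf s_1$ a Bernoulli reward with mean $1/2+3\varsigma\varepsilon/(\gamma(1-\gamma))$. Then $R^{\pi_\theta}=1/2+3\varsigma\varepsilon\theta$. The ratios are at most 2 and do not depend on $\varsigma$, and there is one critic for each sign. The KL divergence per trajectory is $O(\varepsilon^2)$, so the claim follows from Pinsker's inequality.

From now on $\alpha>2$. Put $u=\alpha-2=1/\tau^*$.

### C.1 The Relay Schedule

Choose $\delta\in(0,1/2)$ with $\alpha'(1+(p+2)\delta)<\alpha-L\delta$. Define $T$ and $\eta$ by

$$\varepsilon=\gamma^{(1+(p+2)\delta)T},\qquad\eta=\gamma^{\delta T}.$$

Let $x_j=u\tau_j$. Choose $J\ge2$ such that $x_0<\dots<x_J\le1$ and $x_{J+1}\le x_J+\delta$. If the increasing run is finite, its last index works. Otherwise any large index works.

Define $\Gamma$ and $\Phi$ on $[0,x_J]$ by linear interpolation of $\Gamma(x_j)=x_{j-1}$ and $\Phi(x_j)=x_{j+1}$. Recurrence (1) gives

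$$(L-2)(\Phi(x)-x)=u+(2-\kappa)x-\kappa(p-1)\Gamma(x)\tag{7}$$

at the breakpoints, and hence everywhere. The function $\Gamma$ is nondecreasing with $0\le\Gamma(x)\le x$, and $\Phi\le x_J+\delta$. On $[0,x_{J-1}]$, the function $\Phi$ is strictly increasing, with $\Phi(x)>x$ and $\Gamma(\Phi(x))=x$.

Let $K=\lceil1/\delta\rceil$ and $y_i=ix_{J-1}/K$ for $0\le i\le K$. Track $i\in\{0,\dots,K-1\}$ consists of the states $(t,i)$ whose level $t$ satisfies

$$B_i:=\lfloor y_iT\rfloor\ \le\ t\ \le\ E_i:=\lfloor\Phi(y_{i+1})T\rfloor .$$

For large $T$, both $B_i$ and $E_i$ are strictly increasing in $i$, and $B_{i+1}<E_i$ for $i\le K-2$. All levels are at most $T$.

Put $G(t)=t+(p-1)T\,\Gamma(t/T)$. On track $i$ we have $\Gamma(t/T)\le y_{i+1}\le y_i+\delta$. Therefore

$$G(t)\le pt,\qquad t+(p-1)B_i\ge G(t)-(p-1)(\delta T+1).\tag{8}$$

### C.2 Dynamics and Critics

On the ladder, $\mu$ plays *go* with probability $1/A$, and *stop* leads to $\bot$. The action *go* either *advances* from $(t,i)$ to $(t+1,i)$ or *exits* to $\bot$. An exit with bias $z$ pays a Bernoulli reward with mean $1/2+\varsigma z/(1-\gamma)$.

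Let $g_0=(1-\gamma)4^{-K-1}\gamma^T$. Set $g_{t+1}=4g_t/\gamma$ if $t\in\{E_0,\dots,E_{K-2}\}$, and $g_{t+1}=g_t/\gamma$ otherwise. At levels where no track ends, *go* always advances. At level $t=E_i$ it acts as follows.

| Track, if present | Probability of advancing | Bias on exit |
|---|---|---|
| $i$ | $0$ | $g_t$ |
| $i+1$ | $1/2$ | $-2g_t$ |
| Any other | $1/4$ | $0$ |

All reward means lie in $[1/4,3/4]$. In every case,

$$g_t=\mathbb P(\text{exit})\cdot\text{bias}+\gamma\,\mathbb P(\text{advance})\,g_{t+1}.$$

So the target critic equals $1/2+\varsigma g_t$ for *go* and $1/2$ for *stop*, whatever the track.

Let $c(t,i)$ be $c_i$ times the probability of advancing from $B_i$ to $t$ on track $i$ under *go*. Take $c_0=1$, and choose the remaining $c_i$ successively so that

$$c(E_i,i+1)=c(E_i,i).\tag{9}$$

All $c(t,i)$ lie between positive constants depending only on $K$.

### C.3 Entering the Ladder

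At $\mathsf s_1$ there are $K+1$ actions. Action $i<K$ leads to $(B_i,i)$, and the last action leads to $\bot$. For $i<K$, set

$$\pi_\theta(i|\mathsf s_1)=\eta^{p+1}c_i\beta^{B_i},\qquad\mu(i|\mathsf s_1)=\eta^{p+1}c_i\beta^{\kappa B_i}.$$

Since $\kappa\le2$, we have $\sum_a\pi_\theta^2/\mu\le1+o(1)\le A$ at this state. The same sum is at most $A$ at every other state.

Define

$$N_t=\eta\gamma^{\kappa G(t)},\qquad M_t=N_t+(\gamma/A)M_{t-1},\qquad M_{-1}=0.$$

At $\mathsf s_2$, *go* leads to $\bot$. We choose the transition under *stop* so that the total probability that $\mu$ is at $(t,i)$ at time 2 equals

$$\xi(t,i)=\begin{cases}M_t\,c(t,i),&t=B_i,\\N_t\,c(t,i),&t>B_i.\end{cases}\tag{10}$$

The remaining mass goes to $\bot$. This choice is possible for two reasons. First, $\sum\xi\lesssim\eta$, which tends to zero. Second, the route through $\mathsf s_1$ contributes at most $\xi(B_i,i)$, because (8) gives $M_t\ge N_t\ge\eta\beta^{\kappa t}$.

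**Two actions.** Suppose $q=\infty$ or $\lambda\ge1$. Then $\kappa G(B_i)\le pB_i$. For $q=\infty$ this is (8). For $\lambda\ge1$ we have $J=2$, so $G(B_i)=B_i$, and $L\ge4$ gives $p\ge2\ge\kappa$.

Hence $N_{B_i}\ge\eta\beta^{B_i}$. We may then give $\mathsf s_1$ two equivalent actions, each leading to $(B_i,i)$ with probability $\eta^{p+1}c_i\beta^{B_i}$ and otherwise to $\bot$. Equation (10) can still be met, and the rest of the proof is unchanged.

### C.4 Ratios and Returns

Induction along each track, using (10), gives

$$d^\mu(t,i)=(1-\gamma)\gamma^2M_t\,c(t,i).$$

The policy $\pi_1$ can visit $(t,i)$ only at time $2+t-B_i$. Therefore

$$d^{\pi_1}_\beta(t,i)=(1-\beta)\beta^{t+2}\eta^{p+1}c(t,i),$$

$$d^{\pi_1}(t,i)=(1-\gamma)\gamma^{2+t+(p-1)B_i}\eta^{p+1}c(t,i).$$

In particular, **the short ratio depends only on the level**, and not on the track or on $\varsigma$.

By (8), $d^{\pi_1}(t,i)\lesssim\eta^2\gamma^{G(t)}$, so $w^{\pi_1}_\gamma(t,i)\lesssim\eta\gamma^{(1-\kappa)G(t)}$. For $q=\infty$ this tends to zero. For finite $q$, the identity $(\kappa-1)(q-1)=1$ gives

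$$\sum_{t,i}d^{\pi_1}(t,i)\,w^{\pi_1}_\gamma(t,i)^{q-1}\lesssim\eta^{q+1},$$

which also tends to zero. The policy $\pi_0$ never visits the ladder. For both policies, the full ratio is at most 2 at $\mathsf s,\mathsf s_1,\mathsf s_2$, and at most $1+o(1)$ at $\bot$. All ratios are affine in $\theta$. Thus Assumption 1 holds with $\sigma=3$.

The start state is never revisited, so $Q^{\pi_\theta}$ does not depend on $\theta$. Let $\mathcal F$ contain its two versions, one for each sign. Finally,

$$R^{\pi_\theta}=\tfrac12+\varsigma\theta\Delta,\qquad\Delta=\gamma^2\eta^{p+1}\sum_ic_i\beta^{B_i}g_{B_i}\ \ge\ \gamma^2\eta^{p+1}g_0\ >\ 2\varepsilon$$

for large $T$. Success at any of the three tasks therefore determines $\varsigma$.

### C.5 The Information in a Trajectory

First consider an observer who sees everything except the track index of each ladder state. The law of all its observations other than the exit reward does not depend on $\varsigma$. Given those observations, the exit reward is Bernoulli with mean $1/2+\varsigma\bar z/(1-\gamma)$, where $\bar z$ is the conditional mean bias. Set $\bar z=0$ if there is no exit. The reward means lie in $[1/4,3/4]$, so the KL divergence between the two signs is $O(\mathbb E\bar z^2)$ per trajectory.

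Consider an exit at level $E_i$, with $i\le K-2$, after entry at a level $t>B_{i+1}$.

- If the entry was through $\mathsf s_1$, the track has index at least $i+2$, and its bias is zero.
- If the entry was through $\mathsf s_2$, then (9) and (10) show that tracks $i$ and $i+1$ reach $E_i$ with equal probability. Their contributions to $\bar z$ are proportional to $g_{E_i}$ and $\frac12(-2g_{E_i})$, which cancel. The other tracks have zero bias.

So $\bar z\ne0$ requires either an exit at $E_i$ after entry at some $t\le B_{i+1}$, or an exit at the last level $E_{K-1}$.

The probability of entry at level $t$ is $\lesssim M_t\le\sum_{t'\le t}N_{t'}A^{-(t-t')}$. The probability of then reaching $E_i$ is at most $A^{-(E_i-t)}$, and there $|\bar z|\lesssim\gamma^{T-E_i}$. Hence

$$\mathbb E\bar z^2\lesssim\max_{i,t'}\ \gamma^{\kappa G(t')+L(E_i-t')+2(T-E_i)},$$

where $t'\le B_{i+1}$ for $i\le K-2$, and $t'\le E_{K-1}$ for $i=K-1$.

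Put $x=t'/T$ and $y=\Phi(y_{i+1})$. For $i\le K-2$, monotonicity of $\Phi$ gives $y\ge\Phi(x)$. For $i=K-1$, we have $y=x_J\ge\Phi(x)-\delta$. By (7), the exponent above, divided by $T$, equals the following up to $O(1/T)$:

$$2+\kappa(p-1)\Gamma(x)-(2-\kappa)x+(L-2)(y-x)=\alpha+(L-2)\big(y-\Phi(x)\big)\ \ge\ \alpha-L\delta .$$

The divergence for $n\le\varepsilon^{-\alpha'}$ trajectories is therefore $\lesssim\varepsilon^{-\alpha'}\gamma^{(\alpha-L\delta)T}$. It tends to zero by the choice of $\delta$.

### C.6 Hiding the Tracks

It remains to make the example a fully observed MDP. Replace each ladder state by $U$ identical copies, and choose a fresh uniform copy at every visit. At each level, independently, assign public labels to the (track, copy) pairs by a uniformly random bijection. The observed state is the level together with the label.

Each choice of sign and bijections defines an MDP. Splitting states into copies changes neither the ratios nor the values. On the ladder, the policies, the short ratios and both critics depend only on the level. The learner's side information is thus identical across the family.

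Each trajectory visits a level at most once. With probability at least $1-(T+1)n^2/U$, no copy index is repeated within a level in the data. Condition on such a sequence of copy indices and on the underlying trajectories. Averaged over the bijections, the labels seen at each level then form a uniformly random sequence of distinct labels. The observer of Section C.5 can simulate them.

Take $U$ large enough that $(T+1)\varepsilon^{-2\alpha'}/U\to0$. By Section C.5 and Pinsker's inequality, the total variation distance between the two averaged data laws tends to zero. Every rule for guessing $\varsigma$ then has average error at least $1/2-o(1)$. For small $\varepsilon$, its error is at least $1/3$ on some MDP in the family. ∎
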